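# Exact Rates of Kernel Likelihood Identification of Finite Impulse Response Systems under Noise with Density Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel likelihood methods identify a finite impulse response system by replacing the unknown noise density with a kernel estimate built from residuals. Their analysis often assumes that the density is bounded away from zero on its support. Such a density must jump, so the Cramér–Rao bound does not apply and the rate $n$ is attainable. For piecewise smooth densities of this kind, we determine the rates of the estimated maximum likelihood estimator (eMLE) and its profiled version (epMLE) at every bandwidth $h\asymp n^{-\alpha}$, $0<\alpha<1$. The epMLE has rate exponent $3/4-|\alpha-1/2|/2$. Its best rate is therefore $n^{3/4}$, which it attains with a Gaussian limit. The best rate of the eMLE is $n^{7/10}$, and for $\alpha>1/2$ the eMLE asymptotically returns its initial estimator. Thus both methods can beat $\sqrt n$, neither reaches $n$, and the two are not equivalent. The limiting covariances and optimal bandwidths are explicit.

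***Keywords—*** Linear system identification; Kernel likelihood; Bounded noise; Nonregular estimation; Bandwidth selection.

## 1 Introduction

The accuracy with which a finite impulse response (FIR) system can be identified depends on the noise distribution, which is rarely known. Liu and Mu [1] study two estimators that learn this distribution by kernel density estimation (KDE). The eMLE builds a KDE from the residuals of an initial fit and maximizes the resulting likelihood. The epMLE rebuilds the KDE at each candidate parameter. Their theorems state that both estimators attain the Cramér–Rao lower bound (CRLB) for bandwidths between $n^{-1/6}$ and $n^{-1/8}$. Earlier versions of these methods appear in [2, 3, 4, 5], within the tradition of adaptive estimation [6, 7].

Assumption 2 of [1] requires the noise density to be bounded away from zero on its support. This is introduced as a technical convenience, but no density that is continuous on $\mathbb R$ has this property. The condition describes uniform noise, truncated Gaussian noise and other bounded disturbances whose density jumps. Uniform noise is also the case of Scenario A in [1] with the largest reported gain. This raises the question studied here: *how accurate are the eMLE and the epMLE when the density really is bounded away from zero on its support?*

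For densities with jumps, the parametric rate is $n$ [8, 9]. Minimax fitting attains it under uniform noise [10]. Specially designed estimators attain it up to logarithms while adapting to broad classes of symmetric noise [11, 12]. For kernel methods, Stone [6] obtained an error $o_p(n^{-1/2})$ in the symmetric location model with infinite Fisher information. Gupta, Lee and Price [13] bound the error in that model by the Fisher information of a smoothed density. These results do not determine the rate of either kernel likelihood estimator or show where its improvement stops.

Several features of our answer have precedents. Smoothing a discontinuity at scale $h$ leads to errors of order $\sqrt{h/n}$ in threshold regression [14] and, up to logarithms, in regression with smoothed uniform noise [12]. A second variance term at small bandwidths occurs for average derivative estimators [15]. The kernel $2K-K*K$ appears in the null theory of entropy-based tests [16]. The additional difficulty here is to locate the global maximizer of a nonconcave criterion, including at bandwidths where a quadratic approximation no longer describes it.

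Our contributions are as follows.

1. We prove that the epMLE is asymptotically normal for $\alpha<2/3$, with an explicit variance that is smallest at $h\asymp n^{-1/2}$.
2. We prove matching upper and lower rate exponents for $2/3\le\alpha<1$. Hence $n^{3/4}$ is the best rate over the whole range.
3. We determine the rate exponent of the eMLE for every $\alpha$. Its best rate is $n^{7/10}$, because the diagonal terms of the KDE pull it toward the initial estimator.
4. We show that leaving out the diagonal removes this pull for $\alpha<1/2$, and that one Newton step suffices for $\alpha<1/3$.

Section 2 gives the setting, Section 3 the main results, and Section 4 their consequences for implementation. Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $\operatorname{avg}_k=n^{-1}\sum_{k=1}^n$ and $K_h=h^{-1}K(\cdot/h)$. Convolution is denoted by $*$, the Euclidean norm by $\|\cdot\|$, and the $L^1(\mathbb R)$ norm by $\|\cdot\|_1$. Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $n$. "With high probability" means with probability tending to one.

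## 2 Preliminaries

### 2.1 Finite impulse response systems

Consider
$$y_k=x_k^T\beta_0+\varepsilon_k,\qquad x_k=[u_{k-1},\dots,u_{k-p}]^T,\qquad k=1,\dots,n,$$
where $p$ is fixed and $\beta_0$ is an interior point of a compact set $\Theta\subset\mathbb R^p$. Put $\bar x=\operatorname{avg}_kx_k$ and $R_n=\operatorname{avg}_k(x_k-\bar x)(x_k-\bar x)^T$.

**Assumption 1.** The input is deterministic, $R_n$ converges to a positive definite matrix $R$, $\operatorname{avg}_k\|x_k\|^4=O(1)$, and $\max_{k\le n}\|x_k\|=O(n^\eta)$ for every $\eta>0$.

Random inputs independent of the noise are covered by conditioning. For example, an i.i.d. input with variance $\sigma_u^2>0$ and all moments finite satisfies Assumption 1 almost surely, with $R=\sigma_u^2I_p$.

### 2.2 Noise densities with jumps

**Assumption 2.** The $\varepsilon_k$ are i.i.d. with density $f$. There are points $t_0<\dots<t_N$ such that $f=0$ outside $\mathcal T=[t_0,t_N]$ and $f_*=\inf_{\mathcal T}f>0$. On each $(t_{i-1},t_i)$, $f$ agrees with a $C^2$ function on $[t_{i-1},t_i]$.

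The jumps are $d_i=f(t_i+)-f(t_i-)$, so $d_0>0>d_N$. No symmetry is required. Write $\varepsilon_k(\beta)=y_k-x_k^T\beta$. The following version of the classical result on minimax fitting serves as a benchmark.

**Proposition 1.** *Under Assumptions 1–2, any minimizer over $\Theta$ of $\max_k\varepsilon_k(\beta)-\min_k\varepsilon_k(\beta)$ has error $O_p(1/n)$.*

### 2.3 Kernel likelihood estimators

Given an initial estimator $\widehat\beta^{(0)}$, the estimators of [1] are any measurable global maximizers
$$\widehat\beta^{epM}\in\arg\max_{\beta\in\Theta}\sum_k\log\operatorname{avg}_jK_h\big(\varepsilon_k(\beta)-\varepsilon_j(\beta)\big),$$
$$\widehat\beta^{eM}\in\arg\max_{\beta\in\Theta}\sum_k\log\operatorname{avg}_jK_h\big(\varepsilon_k(\beta)-\varepsilon_j(\widehat\beta^{(0)})\big).$$

**Assumption 3.** The kernel $K$ is a smooth symmetric probability density, nonincreasing on $[0,\infty)$. It decays faster than every power, as do all its derivatives. The bandwidth is $h=c_0n^{-\alpha}$ with $c_0>0$ and $0<\alpha<1$.

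These are exactly the power-law bandwidths with $h\to0$ and $nh\to\infty$. The Gaussian kernel used in the simulations of [1] is included. Signed higher-order kernels are not.

## 3 Convergence rates of the kernel likelihood estimators

### 3.1 Limiting constants

Let $H$ be the distribution function of $K$. At scale $h$ near $t_i$, the density and its smoothed version have the profiles
$$s_i(z)=f(t_i-)+d_i1_{\{z>0\}},\qquad \bar s_i(z)=f(t_i-)+d_iH(z).$$
Set $s_i/\bar s_i=0$ where $s_i=0$, and take integrals weighted by $s_i$ over $\{s_i>0\}$. With
$$\psi_i=\bar s_i'/\bar s_i+K'*(s_i/\bar s_i),\qquad W=2K-K*K,$$
define
$$A=\sum_i\int\Big[\Big(\frac{\bar s_i'}{\bar s_i}\Big)^2-\frac{2\bar s_i''}{\bar s_i}\Big]s_i,\qquad J=\sum_i\int\psi_i^2s_i,\qquad V=|\mathcal T|\int (W')^2,$$
$$A_e=\sum_i\frac{2K(0)d_i^2}{f(t_i-)+f(t_i+)},\qquad J_e=\sum_i\int\Big(\frac{\bar s_i'}{\bar s_i}\Big)^2s_i.$$
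All five constants are finite and positive. For $A$ and $J$, positivity is shown in Lemmas B1 and B3.

### 3.2 Exact rate of the epMLE

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\alpha<2/3$. Then*
$$\sigma_n^{-1}(\widehat\beta^{epM}-\beta_0)\xrightarrow{d}\mathcal N(0,R^{-1}),\qquad \sigma_n^2=\frac1{A^2}\Big(\frac{Jh}{n}+\frac{V}{n^2h}\Big).$$
*The variance is minimized at $h=\sqrt{V/(Jn)}$, where*
$$n^{3/4}(\widehat\beta^{epM}-\beta_0)\xrightarrow{d}\mathcal N\big(0,\,2\sqrt{JV}A^{-2}R^{-1}\big).$$

The first variance term comes from residuals within distance $O(h)$ of a jump. The second comes from random fluctuations of the KDE over the rest of the support. At $\alpha=2/3$, $\sigma_n$ has the same order as $h$, and the local expansion behind Theorem 1 fails. The next theorem shows that the rate exponent nevertheless persists.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $2/3\le\alpha<1$. For every $\eta>0$, with high probability,*
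$$\frac{n^{-\eta}}{n\sqrt h}\le\|\widehat\beta^{epM}-\beta_0\|\le\frac{n^{\eta}}{n\sqrt h}.$$

For $\alpha>2/3$, the lower bound rests on two facts. Near $\beta_0$ the criterion is almost a stationary random field, and its maxima over separated balls are unlikely to be nearly equal. The ball around $\beta_0$ is then asymptotically no more likely to contain the maximizer than any one of its neighbors.

### 3.3 Exact rate of the eMLE

**Assumption 4.**

(i) $\|\bar x\|=O(n^{-1/2+\eta})$ for every $\eta>0$.

(ii) $K''(0)<0$, and $K'(z)<0$ for $z>0$.

(iii) $\widehat\beta^{(0)}-\beta_0=R^{-1}\operatorname{avg}_kx_k\chi(\varepsilon_k)+o_p(n^{-1/2})$, where $\mathbb E\chi(\varepsilon_1)=0$ and $\sigma_0^2=\mathbb E\chi(\varepsilon_1)^2\in(0,\infty)$.

Part (i) holds almost surely for centered i.i.d. inputs with finite variance. Part (iii) holds for least squares with an intercept, with $\chi(t)=t-\mathbb E\varepsilon_1$.

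**Theorem 3.** *Suppose Assumptions 1–4 hold.*

*(i) If $\alpha<1/2$, then*
$$\sigma_{e,n}^{-1}(\widehat\beta^{eM}-\beta_0)\xrightarrow{d}\mathcal N(0,R^{-1}),\qquad \sigma_{e,n}^2=\frac1{A_e^2}\Big(\frac{J_eh}{n}+\frac{|\mathcal T|^2K''(0)^2\sigma_0^2}{n^3h^4}\Big).$$

*(ii) If $\alpha=1/2$, then $\|\widehat\beta^{eM}-\beta_0\|=n^{-1/2+o_p(1)}$.*

*(iii) If $\alpha>1/2$, then $\widehat\beta^{eM}-\widehat\beta^{(0)}=o_p(h)$.*

By Theorems 1–3, each estimator has error $n^{-r+o_p(1)}$, with $r$ given below.

| Estimator | $0<\alpha\le2/5$ | $2/5\le\alpha\le1/2$ | $1/2\le\alpha<1$ | Largest $r$ |
|---|---|---|---|---|
| epMLE | $(1+\alpha)/2$ | $(1+\alpha)/2$ | $1-\alpha/2$ | $3/4$ |
| eMLE | $(1+\alpha)/2$ | $3/2-2\alpha$ | $1/2$ | $7/10$ |

**Remark 1.** In the range $1/8<\alpha<1/6$ of [1], both exponents lie between $9/16$ and $7/12$. For truncated Gaussian noise, for instance, $\sqrt n$ times the error tends to zero. The CRLB limit in [1] therefore cannot be extended to densities that are smooth only on their support. This does not contradict efficiency for densities that are smooth on the whole line.

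## 4 Practical issues

### 4.1 Leave-one-out and one-step versions

The leave-one-out eMLE $\widehat\beta_{lo}^{eM}$ omits the terms $j=k$ from the eMLE criterion. The one-step estimators of [1] take a single Newton step on the respective criterion, starting from $\widehat\beta^{(0)}$.

**Theorem 4.** *Suppose Assumptions 1–4 hold.*

*(i) If $\alpha<1/2$, then $\sqrt{n/h}\,(\widehat\beta_{lo}^{eM}-\beta_0)\xrightarrow{d}\mathcal N(0,J_eA_e^{-2}R^{-1})$.*

*(ii) If $\alpha<1/3$, each one-step estimator differs from the corresponding global maximizer by $o_p(\sqrt{h/n})$ and has the same limit law.*

Thus leaving out the diagonal does not change the limit law when $\alpha<2/5$, but it improves the rate when $2/5<\alpha<1/2$.

### 4.2 Bandwidth selection

Choosing among finitely many kernels and bandwidth sequences cannot improve the best rates, even if the choice depends on the data. Indeed, Theorems 1–2 and a union bound give, for the selected epMLE,
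$$\lim_{a\downarrow0}\limsup_n\mathbb P\big(\|\widehat\beta^{epM}-\beta_0\|\le an^{-3/4}\big)=0.$$
By Theorem 3, the same statement holds for the eMLE with $n^{-7/10}$.

The optimal bandwidth is simple when $f$ jumps only at its endpoints. In that case $J=S\int_0^\infty\psi_0^2$, where $S=f(t_0+)+f(t_N-)$ and $\psi_0$ depends only on $K$. The optimal epMLE bandwidth is therefore a kernel constant times $\sqrt{|\mathcal T|/(Sn)}$. For uniform noise it is proportional to $|\mathcal T|/\sqrt n$.

## 5 Conclusion

Under noise with density jumps, the best rates of the epMLE and the eMLE over power-law bandwidths are $n^{3/4}$ and $n^{7/10}$. Fluctuations of the KDE away from the jumps limit the first estimator, and attraction to the initial fit limits the second. We have obtained only the rate exponent for the epMLE with $\alpha\ge2/3$ and for the eMLE with $\alpha=1/2$. The limit laws in these cases remain open.

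## Appendix

Appendix A proves the main results from the lemmas in Appendix B. Appendix C contains the estimates for the KDE, and Appendix D lists standard tools.

We write $X\prec a$, or $X=O_\prec(a)$, if $(\mathbb E|X/a|^q)^{1/q}\le C_{q,\eta}n^\eta$ for all $q\ge1$ and $\eta>0$, with constants independent of indices and parameters. Such bounds can be added and multiplied. A bound holds *uniformly* if the supremum of $|X|/a$ over the parameters is $\prec1$.

Put $\zeta=(nh)^{-1/2}$, $\theta(a)=\min(a^2/h,|a|)$ and $f_h=K_h*f$. For $\delta\in\Theta_0=\Theta-\beta_0$, let $P_\delta$ be the empirical measure of the residuals $r_k(\delta)=\varepsilon_k-x_k^T\delta$, and set
$$g_\delta=\operatorname{avg}_kf(\cdot+x_k^T\delta),\quad \nu_\delta=P_\delta-g_\delta,\quad m_\delta=K_h*g_\delta,\quad \widehat f_\delta=K_h*P_\delta.$$
Densities are identified with measures. The two criteria are
$$L_e(\delta,\gamma)=\sum_k\log\widehat f_\gamma(r_k(\delta)),\qquad L(\delta)=L_e(\delta,\delta).$$
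Gradients of $L_e$ and its variants are taken in $\delta$.

By Assumption 2, $f=\sum_id_i1_{(t_i,\infty)}+f^c$ almost everywhere, where $f^c$ is Lipschitz and $(f^c)'$ has bounded variation. Consequently,
$$\|f(\cdot+a)-f\|_1\le C|a|,\qquad \|f_h-f\|_1\le Ch,\qquad f_h\ge f_*/3\ \text{ on }\mathcal T,\tag{1}$$
$$f_h'(t)=\sum_id_iK_h(t-t_i)+O(1),\qquad (f-f_h)(t)=\sum_id_i\Big[1_{\{t>t_i\}}-H\Big(\frac{t-t_i}h\Big)\Big]+O(h).\tag{2}$$
Also, $h^jf_h^{(j)}$ is bounded and has $L^1$ norm $O(h)$ for each $j\ge1$. We put $a_0=\frac12\min_i(t_i-t_{i-1})$ and set $f/f_h=0$ outside $\mathcal T$.

Fix $0<\lambda\le f_*/10$. Choose a smooth increasing concave function $\Lambda$ on $\mathbb R$, with all derivatives bounded, such that $\Lambda\ge\log$ on $(0,\infty)$ and $\Lambda=\log$ on $[\lambda,\infty)$. Let $\ell_e\ge L_e$ and $\ell\ge L$ be the criteria with $\log$ replaced by $\Lambda$. For a probability measure $\mu$, define
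$$\Phi(\mu)=\int\Lambda(K_h*\mu)\,d\mu,\qquad \phi_\mu=\Lambda(K_h*\mu)+K_h*\big(\Lambda'(K_h*\mu)\mu\big).$$
Then $\ell(\delta)=n\Phi(P_\delta)$. Along a segment $\mu_s=(1-s)\mu_0+s\mu_1$,
$$\frac{d}{ds}\Phi(\mu_s)=\int\phi_{\mu_s}\,d(\mu_1-\mu_0).\tag{3}$$
The population criteria are
$$D(\delta)=\Phi(g_\delta)-\Phi(f),\qquad D_e(\delta)=\int\Lambda(f_h)(g_\delta-f).$$

## Appendix A: Proofs of main results

### A.1 Proof of Theorem 1

Let $\widehat\delta=\widehat\beta^{epM}-\beta_0$.

**1. Localize the maximizer.** By Lemma C3, $\ell(\widehat\delta)\ge L(\widehat\delta)\ge L(0)=\ell(0)$ with high probability. For every $\alpha\in(0,1)$ and $\eta>0$, Lemmas B1 and B2 therefore give, with high probability,
$$\theta(\|\widehat\delta\|)\le n^\eta\big[\zeta(\|\widehat\delta\|+h)+n^{-1}h^{-1/2}\big].\tag{A1}$$
If $\alpha<2/3$, both $\zeta$ and $n^{-1}h^{-3/2}$ decay as powers of $n$. Hence $\|\widehat\delta\|<n^{-\kappa}h$ with high probability, for some $\kappa>0$. On this ball $L=\ell$, by Lemma C3.

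**2. Expand the score.** Apply Lemma D2(iv) to $v\mapsto\ell(hv)-\ell(0)-nD(hv)$, using Lemmas B2 and C1. For every $\alpha$ and $j\ge1$, this gives
$$\nabla^j\ell(\delta)-n\nabla^jD(\delta)\prec h^{-j}(\zeta nh+h^{-1/2})\quad\text{uniformly on }\|\delta\|\le h.\tag{A2}$$
By Lemma B1, for $\alpha<2/3$ the Hessian is $-(n/h)(AR+o_p(1))$ throughout $\|\delta\|\le n^{-\kappa}h$. Since $\nabla\ell(\widehat\delta)=0$,
$$\widehat\delta=\frac h{nA}\big(R^{-1}+o_p(1)\big)\nabla\ell(0).$$
Lemma B3 completes the proof. ∎

### A.2 Proof of Theorem 2

**1. Prove the upper bound.** It follows from (A1), because now $h\le Cn^{-1}h^{-1/2}$.

**2. Prove the lower bound for $\alpha=2/3$.** By (A2) and Lemma B1, $\nabla^2\ell\prec n/h$ uniformly on $\|\delta\|\le h$. By Lemma B3, $\nabla\ell(0)/n$ has a nondegenerate Gaussian limit. Thus, with high probability, $\ell$ has no stationary point in $\|\delta\|\le n^{-\kappa}h$, for any fixed $\kappa>0$. By Lemma C3 neither does $L$. Since $h\asymp n^{-1}h^{-1/2}$, the bound follows.

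**3. Prove the lower bound for $\alpha>2/3$.** Put
$$\rho=n^{-1-2\kappa}h^{-1/2},\qquad \tau=n^{-\kappa}h^{-1/2},$$
where $\kappa>0$ is any number small enough that $\rho/h\to\infty$, $\tau\ge1$ and $\zeta\le n^{-2\kappa}$. Fix an integer $N_0\ge1$ and a vector $v$ of length $3\rho$. For $|j|\le2N_0$, let $\mathcal B_j$ be the closed ball with center $jv$ and radius $\rho$, and let $M_j=\max_{\mathcal B_j}\ell$.

Both $n\rho$ and $\zeta h^{-1/2}$ are at most $n^{-\kappa}\tau$. Lemmas B1, B2 and C3 therefore give
$$M_j=\ell(0)-Q(0)+\max_{\mathcal B_j}Q+o_p(\tau),\qquad \max_{\mathcal B_j}L=M_j+o_p(\tau),$$
where $Q$ is the process defined before Lemma B2. By Lemma B4, applied with $2\tau$, we have $|M_0-M_j|>\tau$ for all $j\ne0$ with high probability. Hence
$$\mathbb P(\widehat\delta\in\mathcal B_0)\le\mathbb P(E)+o(1),\qquad E=\{M_0>M_j+\tau\text{ for all }0<|j|\le N_0\}.$$

Fix $i\in\{0,\dots,N_0\}$. By Lemma B5, $(M_{i+j})_{|j|\le N_0}$ can be coupled to a copy of $(M_j)_{|j|\le N_0}$ with error $o_p(\tau)$. So $M_i$ is the strict maximum of $M_0,\dots,M_{N_0}$ with probability at least $\mathbb P(E)-o(1)$. These $N_0+1$ events are disjoint, and thus
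$$\limsup_n\mathbb P(\|\widehat\delta\|\le\rho)\le\frac1{N_0+1}.$$
Since $N_0$ can be arbitrarily large and $\kappa$ arbitrarily small, the theorem follows. ∎

### A.3 Proof of Theorem 3

Let $\widehat\delta=\widehat\beta^{eM}-\beta_0$ and $\gamma=\widehat\beta^{(0)}-\beta_0$. We may restrict to $\|\gamma\|\le n^{-1/2}\log n$. Put $B(v)=\operatorname{avg}_kK(x_k^Tv)$. Uniformly in such $\gamma$ and in $\delta\in\Theta_0$, Lemma B6 gives
$$\ell_e(\delta,\gamma)=Z(\gamma)+nD_e(\delta)+\frac{|\mathcal T|}hB\Big(\frac{\delta-\gamma}h\Big)+O_\prec\Big(n\zeta(\|\delta\|+h)+\sqrt n+\frac{\zeta+\sqrt h}h\Big),\tag{A3}$$
where $Z(\gamma)$ does not depend on $\delta$. By Lemma B1 and Assumption 4(i),
$$nD_e(\delta)\le-cn\theta(\|\delta\|)+O_\prec(n\zeta\|\delta\|).\tag{A4}$$

**1. The case $\alpha<1/2$.** Here $\sqrt n$ and $1/h$ are smaller than $nh$ by a power of $n$. Comparing with $\delta=0$ as in Section A.1 gives $\|\widehat\delta\|,\|\gamma\|<n^{-\kappa}h$ with high probability, for some $\kappa>0$. On this region $L_e=\ell_e$. By (A3) and Lemmas D2(iv) and B1, we have there
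$$\nabla^2\ell_e=-(n/h)(A_eR+o_p(1)),\qquad \nabla^3\ell_e\prec n/h^2.\tag{A5}$$
Moreover, $\nabla B(-\gamma/h)=(|K''(0)|R+o(1))\gamma/h$. Let $S_n$ be the sum defined in Lemma B6. Then (B6) and (A5) yield
$$\widehat\delta=\frac h{nA_e}R^{-1}S_n+\frac{|\mathcal T||K''(0)|}{A_enh^2}\,\gamma+o_p(\sigma_{e,n}).\tag{A6}$$

Let $\psi=(\Lambda\circ f_h)'$, which equals $f_h'/f_h$ on $\mathcal T$. By (1) and (2),
$$|\psi|\le C/h,\qquad \mathbb E|\psi(\varepsilon_1)|\le C,\qquad h\,\mathbb E\psi(\varepsilon_1)^2\to J_e.$$
Thus $\sqrt h\psi$ is bounded in $L^2(f)$ and tends to zero in $L^1(f)$, so its covariance with $\chi$ tends to zero. By Lindeberg's theorem, $\sqrt{h/n}\,S_n$ and $\sqrt n\gamma$ converge jointly to independent centered Gaussian vectors with covariances $J_eR$ and $\sigma_0^2R^{-1}$. This proves (i).

**2. A comparison for $\alpha\ge1/2$.** By Lemma C3(ii), with high probability,
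$$\ell_e(\widehat\delta,\gamma)\ge L_e(\gamma,\gamma)\ge\ell_e(\gamma,\gamma)-O_\prec(\sqrt n).$$
Use (A3), (A4) and $|D_e(\gamma)|\le C\|\gamma\|$. The term $n\zeta\|\widehat\delta\|$ is absorbed into $n\theta(\|\widehat\delta\|)$ when $\|\widehat\delta\|>h$, and is $O(\sqrt n)$ otherwise. For every $\eta>0$ we obtain, with high probability,
$$n\theta(\|\widehat\delta\|)+\frac1h\Big[K(0)-B\Big(\frac{\widehat\delta-\gamma}h\Big)\Big]\le n^\eta\Big(\sqrt n+\frac{\zeta+\sqrt h}h\Big).$$
Lemma D1 gives $K(0)-B(v)\ge c[K(0)-K(c\|v\|)]$. If $\alpha>1/2$, the right side of the display is $o(1/h)$ for small $\eta$, which proves (iii). If $\alpha=1/2$, the display gives the upper bound in (ii).

**3. The lower bound for $\alpha=1/2$.** Restrict to $M^{-1}\le\|\gamma\|/h\le M$. The limiting probability of this event tends to one as $M\to\infty$.

Since $K>0$ and at least half of the $x_k$ have norm at most $C$, we have $m_\gamma\ge c_M>0$ within distance $h$ of $\mathcal T$. Choose $\lambda<c_M/2$. By Lemma C1, with high probability $L_e=\ell_e$ on $\|\delta\|\le2n^{-\kappa}h$, for any fixed $\kappa>0$.

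By Lemma D1 and Assumption 4(ii),
$$-v^T\nabla B(v)=\operatorname{avg}_k|x_k^Tv|\,|K'(x_k^Tv)|$$
is bounded away from zero on $M^{-1}\le\|v\|\le M$. Also $S_n\prec n^{3/4}$. So (B6) gives $\|\nabla\ell_e(0,\gamma)\|\ge c_M'n$ with high probability. On the other hand, (A3) and Lemma D2(iv) give $\nabla^2\ell_e\prec n/h$ uniformly on $\|\delta\|\le h$. With high probability there is therefore no stationary point in $\|\delta\|\le n^{-\kappa}h$. This proves (ii). ∎

### A.4 Proof of Theorem 4

(i) By the last assertion of Lemma B6, step 1 of Section A.3 applies with $B$ replaced by zero. The deleted diagonal term is $O(\zeta^2)$, so Lemma C3(i) is unaffected. We obtain (A6) without its second term and with remainder $o_p(\sqrt{h/n})$.

(ii) For either criterion, $\gamma$ and $\widehat\delta$ are $O_p(n^{-1/2})$ and lie in the ball on which the Hessian was controlled. There the inverse Hessian is $O_p(h/n)$ and the third derivative is $\prec n/h^2$, by (A2) and (A5). Taylor's formula shows that the Newton step from $\gamma$ differs from $\widehat\delta$ by $O_p(n^\eta/(nh))$ for every $\eta>0$. This is $o_p(\sqrt{h/n})$ when $\alpha<1/3$. ∎

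### A.5 Proof of Proposition 1

Apply Lemma D1 to the points of a sufficiently fine finite net of the unit sphere and to their negatives. This gives finitely many pairs of index sets $(I^+,I^-)$, each set of size at least $cn$. For every $\delta$, one pair satisfies $(x_j-x_k)^T\delta\ge c\|\delta\|$ for all $j\in I^+$ and $k\in I^-$.

Within each set, the extreme noise values are within $O_p(1/n)$ of $t_0$ and $t_N$. The residual range at $\delta$ is therefore at least $|\mathcal T|+c\|\delta\|-O_p(1/n)$, uniformly in $\delta$. At $\delta=0$ it is at most $|\mathcal T|$. ∎

## Appendix B: Lemmas used in the proofs of theorems

Assumptions 1–3 are in force throughout.

**Lemma B1.** *The constant $A$ is positive. On $\Theta_0$, we have $|D(\delta)|+|D_e(\delta)|\le C\|\delta\|$ and*
$$D(\delta)\le-c\theta(\|\delta\|),\qquad D_e(\delta)\le C\|\bar x\|\|\delta\|-c\theta(\|\delta\|).$$
*The third derivatives of $D$ and $D_e$ are uniformly $\prec h^{-2}$. Moreover, $h\nabla^2D(0)\to-AR$, and $h\nabla^2D_e(0)\to-A_eR$ if $\bar x\to0$.*

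**Proof.** The first bound follows from (1) and (3).

*Upper bound for $D$.* With $a_{jk}=(x_j-x_k)^T\delta$,
$$\Phi(g_\delta)=\operatorname{avg}_k\int f(t)\Lambda\big(\operatorname{avg}_jf_h(t+a_{jk})\big)\,dt.\tag{B1}$$
Write $\Delta_aF=F(\cdot+a)+F(\cdot-a)-2F$ and $\varrho=f/f_h-1$. Bound $\Lambda$ by its tangent at $f_h(t)$, and use $a_{kj}=-a_{jk}$ and $\int\Delta_af_h=0$. This gives
$$D(\delta)\le\tfrac12\operatorname{avg}_j\operatorname{avg}_kG(a_{jk}),\qquad G(a)=\int\varrho\,\Delta_af_h.$$

Let $k_a=\Delta_a[H(\cdot/h)]$. Since $K$ is symmetric and unimodal, $k_a$ is odd and nonpositive on $(0,\infty)$, and
$$\int_0^\infty|k_a|=h\int_0^{|a|/h}(2H-1)\asymp\theta(a).$$
The function $\Delta_af_h-\sum_id_ik_a(\cdot-t_i)$ has $L^1$ norm $O(a^2)$. For $|a|\le a_0/2$, also $\int_{|t|>a_0}|k_a|=O(a^2)$.

By (2), $\operatorname{sign}(t)\,d_i\varrho(t_i+t)\ge-Ch$ for $0<|t|<a_0$. For $i=0$ and $t<0$, the left side equals $d_0>0$. Since $\varrho$ is bounded, we get
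$$G(a)\le-c\theta(a)+Ch\theta(a)+Ca^2\le-c'\theta(a)$$
for $|a|$ below a small constant. For all $a$, (1) gives
$$G(a)=\int_{\mathcal T}\Delta_af+O(h)\le-2f_*\min(|a|,|\mathcal T|)+Ch.$$
Hence $G(a)\le-c\min(\theta(a),1)$ for all $a$. Lemma D1 and the boundedness of $\Theta_0$ give the bound for $D$.

*Derivatives of $D$.* Put $\delta=hv$ in (B1). Each derivative in $v$ of the integrand is a sum of products of factors that are $\prec1$, at least one of which has $L^1$ norm $\prec h$. So $\nabla^jD\prec h^{1-j}$ for $j\ge1$. Direct differentiation gives $\nabla D(0)=0$ and
$$\nabla^2D(0)=R_n\int f\big[2f_h''/f_h-(f_h'/f_h)^2\big].$$
The function $f_h''-\sum_id_iK_h'(\cdot-t_i)$ is bounded in $L^1$. Substituting $t=t_i+hz$ near each $t_i$ and using (2), we find that $h$ times the integral tends to $-A$. The upper bound for $D$ then forces $A>0$.

*The function $D_e$.* Put $F=\Lambda\circ f_h$ and $G_e(a)=\int F\,[f(\cdot+a)-f]$, so that $D_e(\delta)=\operatorname{avg}_kG_e(x_k^T\delta)$. We have $\|F'\|_1\le C$ and $|G_e^{(j)}|\le Ch^{1-j}$ for $j\ge1$. For $|a|\le a_0$, integration by parts and (2) give
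$$G_e''(a)=-\int F'(t-a)\,df(t)=-K_h(a)\sum_id_i^2\Lambda'(f_h(t_i-a))+O(1).$$
This proves the derivative claims. Integrating twice gives $G_e(a)\le G_e'(0)a-c\theta(a)+Ca^2$. The inequality extends to all $a$ after enlarging $C$, because $G_e'$ is bounded. With Lemma D1, this proves the upper bound for $\|\delta\|$ below a small constant.

For the remaining $\delta$, let $f^a=f(\cdot+a)$ and $\pi_a=\int_{\mathcal T^c}f^a\ge f_*\min(|a|,|\mathcal T|)$. Since $\Lambda(0)\le\log f_*-2$ and $\int f\log f=\int f^a\log f^a$,
$$\int\Lambda(f)(f^a-f)\le\int_{\mathcal T}f^a\log(f/f^a)-2\pi_a\le\int_{\mathcal T}(f-f^a)-2\pi_a=-\pi_a.$$
So $G_e(a)\le-\pi_a+Ch$, and Lemma D1 applies again. ∎

To describe the fluctuations of $\ell$, take $w_g$ from Lemma C2 and put
$$q_{jk}^\delta(s,t)=w_{g_\delta}(s-x_j^T\delta,\,t-x_k^T\delta).$$
Let $\bar q_{jk}^\delta$ be this function centered in each variable with respect to $f$. Define
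$$Q(\delta)=\frac1n\sum_{j<k}\bar q_{jk}^\delta(\varepsilon_j,\varepsilon_k),\qquad b_k^\delta(t)=\frac1n\sum_{j\ne k}\bar q_{jk}^\delta(\varepsilon_j,t).$$
Then $\sum_kb_k^\delta(\varepsilon_k)=2Q(\delta)$. Replacing $\varepsilon_k$ by $\varepsilon_k'$ changes $Q(\delta)$ by $b_k^\delta(\varepsilon_k')-b_k^\delta(\varepsilon_k)$.

**Lemma B2.** *Uniformly in $k$, $t$ and $\delta\in\Theta_0$, we have $b_k^\delta(t)\prec\zeta$, $Q(\delta)\prec h^{-1/2}$, and*
$$\ell(\delta)-\ell(0)=nD(\delta)+Q(\delta)-Q(0)+O_\prec\big(n\zeta(\|\delta\|+h)+\zeta h^{-1/2}\big).$$

**Proof.** Up to the omitted term $j=k$, which is $O(\zeta^2)$, $b_k^\delta$ is the function $t\mapsto\int w_{g_\delta}(t-x_k^T\delta,s)\,\nu_\delta(ds)$ minus its mean under $f$. So $b_k^\delta\prec\zeta$ uniformly, by Lemma C2, and $Q(\delta)\prec\sqrt n\zeta=h^{-1/2}$ by Lemma D2(ii). The functions $\ell$, $nD$ and $Q$ have Lipschitz constants polynomial in $n$. By Lemma D2(iii), it suffices to consider a fixed $\delta$.

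*The mean.* Let $e_k=f(\cdot+x_k^T\delta)-f$. Under $\mathbb E_s$, let the residuals be independent with densities $f+se_k$, and let $g^s$ be their mean density. In the notation of Lemma C2,
$$\frac d{ds}\mathbb E_s[n\Phi(P)]=\sum_k\int\mathbb E_s[n\Phi(P^{k,t})]\,e_k(t)\,dt.$$
By (C3) and (C4), $\mathbb E_s[n\Phi(P^{k,t})]$ equals $\phi_{g^s}(t)+O_\prec(\zeta)$ plus a term independent of $t$. Now $\int e_k=0$ and $\sum_k\|e_k\|_1\le Cn\|\delta\|$. Integrating over $s\in[0,1]$ and using (3) gives
$$\mathbb E\ell(\delta)-\mathbb E\ell(0)=nD(\delta)+O_\prec(n\zeta\|\delta\|).$$

*The nonlinear fluctuation.* By (C3) and (C4), resampling one noise value changes
$$\ell(\delta)-\sum_k\phi_{g_\delta}(r_k(\delta))-Q(\delta)$$
by $O_\prec(\zeta^2)$. By Lemma D2(ii), this variable differs from its mean by $O_\prec(\zeta h^{-1/2})$. The same holds at $\delta=0$, and $\mathbb EQ=0$.

*The linear fluctuation.* On densities bounded by $\sup f$, the map $g\mapsto\phi_g$ commutes with translations and satisfies $|\phi_g|\le C$ and $\|\phi_g-\phi_{\tilde g}\|_1\le C\|g-\tilde g\|_1$. Hence the independent variables $\phi_{g_\delta}(r_k(\delta))-\phi_f(\varepsilon_k)$ are bounded, and their variances sum to at most $Cn\|\delta\|$. Their centered sum is
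$$O_\prec\big(\sqrt{n\|\delta\|}+1\big)=O_\prec\big(n\zeta(\|\delta\|+h)\big).\tag{B2}$$
Adding the three estimates proves the lemma. ∎

**Lemma B3.** *The constant $J$ is positive, and for every $\alpha\in(0,1)$,*
$$(nJ/h+V/h^3)^{-1/2}\,\nabla\ell(0)\xrightarrow{d}\mathcal N(0,R).$$

**Proof.** The derivative of $n\Phi(P_0)$ with respect to its $k$th point is $\xi_k=\phi_{P_0}'(\varepsilon_k)$. Translation invariance gives $\sum_k\xi_k=0$, so
$$\nabla\ell(0)=-\sum_k(x_k-\bar x)\xi_k.$$
Given $P_0$, the $\xi_k$ are in uniformly random order. By Lemma C2, $\max_k\xi_k^2\prec h^{-2}$, which is smaller than $n/h$ by a power of $n$. By Lemma D3 and the Cramér–Wold device, it suffices to prove
$$\sum_k\xi_k^2=(1+o_p(1))(nJ/h+V/h^3).$$
By (C3), $\xi_k=X_k+Y_k+O_\prec(\zeta^2/h)$, where
$$X_k=\phi_f'(\varepsilon_k),\qquad Y_k=\frac1n\sum_{j\ne k}\Big[\partial_1w_f(\varepsilon_k,\varepsilon_j)-\int\partial_1w_f(\varepsilon_k,s)f(s)\,ds\Big]\prec\frac\zeta h.$$
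The squared remainders sum to $O_\prec(\zeta^2h^{-3})$, which is negligible.

On $\mathcal T$ we have $\phi_f'=f_h'/f_h+K_h'*(f/f_h)$. With $\omega(z)=(1+|z|)^{-3}$, (2) gives
$$|h\phi_f'(t)|\le C\Big[h+\sum_i\omega\big((t-t_i)/h\big)\Big],\qquad h\phi_f'(t_i+hz)\to\psi_i(z)\quad\text{where }s_i(z)>0.$$
Thus $\mathbb E|X_k|\le C$ and $h\mathbb EX_k^2\to J$. Since $|X_k|\le C/h$, Chebyshev's inequality gives $\sum_kX_k^2=(J+o_p(1))n/h$. Also $J>0$, because $\psi_0(0+)=2K(0)+\int_0^\infty|K'|/H>0$.

Next, (C2), (C5) and dominated convergence give
$$h^3\iint(\partial_1w_f(t,s))^2f(t)f(s)\,ds\,dt\to|\mathcal T|\int(W')^2=V.$$
The centering integral in $Y_k$ is $O(1/h)$, so $\mathbb E\sum_kY_k^2=(V+o(1))h^{-3}$. Resampling $\varepsilon_j$ changes $Y_k$, for $k\ne j$, by at most
$$C(nh)^{-1}\big[\omega_h(\varepsilon_k-\varepsilon_j)+\omega_h(\varepsilon_k-\varepsilon_j')\big].$$
By (C1), these changes sum to $O_\prec(1/h)$. Hence $\sum_kY_k^2$ changes by $O_\prec(\zeta/h^2)$. By Lemma D2(ii), its fluctuation is $O_\prec(h^{-5/2})$, which is negligible.

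Finally, $\sum_k|X_kY_k|\prec n\zeta/h=\sqrt h\,(n/h)^{1/2}(h^{-3})^{1/2}$, which is negligible as well. ∎

The next lemma rules out near ties between maxima. Related results for Gaussian fields appear in [17, 18]. We combine the familiar soft-maximum device with resampling, which avoids a Gaussian approximation.

**Lemma B4.** *Let $\mathcal B,\mathcal B'\subset\{\|\delta\|\le n^{-1/2}\}$ be deterministic compact sets with $\operatorname{dist}(\mathcal B,\mathcal B')/h\to\infty$. For $\tau\ge1$ and every $\eta>0$,*
$$\mathbb P\big(|\max_{\mathcal B}Q-\max_{\mathcal B'}Q|\le\tau\big)\le n^\eta\tau\sqrt h+o(1).$$

**Proof.** Put $\Gamma(\delta,\delta')=\sum_k\int(b_k^\delta-b_k^{\delta'})^2f$. We first show that $\inf_{\mathcal B\times\mathcal B'}\Gamma\ge c/h$ with high probability.

The centering terms in $\bar q_{jk}^\delta$ are bounded. By orthogonality,
$$\mathbb E\Gamma=n^{-2}\sum_{j\ne k}\mathbb E\big[(q_{jk}^\delta-q_{jk}^{\delta'})(\varepsilon_j,\varepsilon_k)^2\big]-O(1).$$
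By (C5), $\mathbb E(q_{jk}^\delta)^2\ge c/h$. By (C2),
$$\mathbb E|q_{jk}^\delta q_{jk}^{\delta'}|\le C(\omega_h*\omega_h)\big((x_j-x_k)^T(\delta-\delta')\big).$$
By Lemma D1, the last bound is $o(1/h)$ for a fixed positive fraction of the pairs. Thus $\mathbb E\Gamma\ge c/h$ on $\mathcal B\times\mathcal B'$.

Resampling one noise value changes each $b_k^\delta$ by at most $C/n$ in $L^1(f)$. Since $b_k^\delta\prec\zeta$, it changes $\Gamma$ by $O_\prec(\zeta)$. Lemma D2(ii)–(iii) gives $\Gamma-\mathbb E\Gamma\prec h^{-1/2}$ uniformly, which proves the claim.

Let $M,M'$ be the two maxima, attained at $\delta,\delta'$. Define
$$Y=\tau\log(e^{M/\tau}+e^{M'/\tau}),\qquad \pi=\frac{e^{M/\tau}}{e^{M/\tau}+e^{M'/\tau}}.$$
Let $E$ be the event on which $|M-M'|\le\tau$, $\inf\Gamma\ge c/h$, and all the functions $b_k$ are bounded in absolute value by $\tau$. The last two conditions hold with high probability.

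Replace $\varepsilon_k$ by an independent copy. Let $Y^{(k)}$ be the new value of $Y$, and let $Z_k,Z_k'$ be the changes of $Q$ at the old maximizers. The new maxima are at least $M+Z_k$ and $M'+Z_k'$. The function $\log(1+e^z)$ is convex, with second derivative bounded below on $[-5,5]$. Therefore
$$Y^{(k)}-Y\ge\pi Z_k+(1-\pi)Z_k'+\frac c\tau1_E(Z_k-Z_k')^2.$$
The left side has mean zero. Given the original noise, $\sum_kZ_k$ and $\sum_kZ_k'$ have means $-2Q(\delta)$ and $-2Q(\delta')$, and the variances of $Z_k-Z_k'$ sum to $\Gamma(\delta,\delta')$. Summing over $k$ and taking expectations gives
$$\frac{c\,\mathbb P(E)}{\tau h}\le2\,\mathbb E\sup|Q|\prec h^{-1/2}.\qquad∎$$

**Lemma B5.** *Let $h\le\rho\to0$, and let $v$ be deterministic with $\|v\|\le\rho$. There is a coupling of $\ell$ with a copy $\tilde\ell$ such that $\sup_{\|\delta\|\le\rho}|\ell(v+\delta)-\tilde\ell(\delta)|\prec n\rho$.*

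**Proof.** By (1), we can couple $\varepsilon_k-x_k^Tv$ with $\tilde\varepsilon_k\sim f$, independently over $k$, so that they differ with probability at most $C|x_k^Tv|$. The number of differences is $\prec n\rho$.

Let $\tilde\ell$ be the criterion for the noise $\tilde\varepsilon$. For every $\delta$, the residuals defining $\ell(v+\delta)$ and $\tilde\ell(\delta)$ differ only at these indices. By (C1), $\phi_\mu\prec1$ uniformly on the segment between their empirical measures. Now apply (3). ∎

**Lemma B6.** *Suppose also that Assumption 4(i) holds. Write $\ell_e=T_1+T_2+T_3$, where*
$$T_1=n\int\Lambda(\widehat f_\gamma)g_\delta,\quad T_2=n\int\Lambda(m_\gamma)\,d\nu_\delta,\quad T_3=n\int[\Lambda(\widehat f_\gamma)-\Lambda(m_\gamma)]\,d\nu_\delta.$$
*With $B(v)=\operatorname{avg}_kK(x_k^Tv)$, uniformly on $\Theta_0^2$,*
$$T_1(\delta,\gamma)-T_1(0,\gamma)-nD_e(\delta)\prec n\zeta\|\delta\|+n\|\gamma\|,\tag{B3}$$
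$$T_2(\delta,\gamma)-T_2(0,\gamma)\prec n\zeta(\|\delta\|+h),\tag{B4}$$
$$T_3(\delta,\gamma)-\frac{|\mathcal T|}hB\Big(\frac{\delta-\gamma}h\Big)\prec\frac{\zeta+\sqrt h+\|\delta\|+\|\gamma\|}h.\tag{B5}$$
*Let $\psi=(\Lambda\circ f_h)'$ and $S_n=-\sum_kx_k[\psi(\varepsilon_k)-\mathbb E\psi(\varepsilon_k)]$. For fixed $M$, uniformly on $\|\gamma\|\le Mh$,*
$$\nabla\ell_e(0,\gamma)=S_n+\frac{|\mathcal T|}{h^2}\nabla B\Big(-\frac\gamma h\Big)+O_\prec\Big(\sqrt n+h^{-3/2}+\|\gamma\|\Big[\frac{\sqrt n}{h^{3/2}}+\frac{\zeta+\sqrt h}{h^3}\Big]\Big).\tag{B6}$$
*For the leave-one-out criterion, all these statements hold with $B$ replaced by zero, once its difference from $\ell_e$ is included in $T_3$.*

**Proof.** The left side of (B3) is $n\int[\Lambda(\widehat f_\gamma)-\Lambda(f_h)](g_\delta-f)$. The bound follows from $\widehat f_\gamma-m_\gamma\prec\zeta$, $\|g_\delta-f\|_1\le C\|\delta\|$ and $\|m_\gamma-f_h\|_1\le C\|\gamma\|$. Since $\Lambda(m_\gamma)$ has uniformly bounded variation, (B4) follows as in (B2). Uniformity here and below comes from Lemma D2(iii).

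By Taylor's formula and (C1), $T_3=U+O_\prec(\zeta/h)$, where
$$U=n\int\Lambda'(m_\gamma)(K_h*\nu_\gamma)\,d\nu_\delta.$$
This is bilinear in $(\nu_\gamma,\nu_\delta)$. By (C1), resampling one noise value changes it by $O_\prec(\zeta)$, so $U-\mathbb EU\prec h^{-1/2}$. When $U$ is written as a double sum, terms with distinct indices have mean zero. Thus
$$\mathbb EU=\mathbb EU_0+O(1),\qquad U_0=\operatorname{avg}_kK_h\big(x_k^T(\delta-\gamma)\big)\Lambda'\big(m_\gamma(r_k(\delta))\big).$$
Since $\int f\Lambda'(f)=|\mathcal T|$, (1) gives
$$\mathbb E\Lambda'\big(m_\gamma(r_k(\delta))\big)=|\mathcal T|+O_\prec(h+\|\delta\|+\|\gamma\|).$$
This proves (B5).

For (B6), first take $\gamma=0$. Then $\nabla\ell_e(0,0)=-\sum_kx_k[\psi(\varepsilon_k)+z_k]$, where the $z_k$ are exchangeable and $z_k\prec\zeta/h$. We have $\bar x\sum_kz_k\prec h^{-3/2}$ and $n\bar x\,\mathbb E\psi(\varepsilon_1)\prec\sqrt n$.

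The sum $\sum_k(x_k-\bar x)z_k$ has mean zero. Conditionally on $P_0$, reveal the random order of the $z_k$ one position at a time. Each martingale increment is at most $C\max_k\|x_k\|\max_k|z_k|$, as is seen by exchanging two positions. Burkholder's inequality bounds the sum by $O_\prec(\sqrt n\zeta/h)=O_\prec(h^{-3/2})$. Since $\nabla B(0)=0$, (B6) holds at $\gamma=0$.

For general $\gamma$, we have $\nabla T_1(0,\gamma)=n\bar x\int\Lambda(\widehat f_\gamma)\,df\prec\sqrt n$. Apply Lemma D2(iv) to the left sides of (B4) and (B5), jointly in $(\delta/h,\gamma/h)$. Their mixed second derivatives in $(\delta,\gamma)$ are $\prec\sqrt nh^{-3/2}$ and $\prec(\zeta+\sqrt h)h^{-3}$. Integrating from $0$ to $\gamma$ proves (B6).

Finally, the regularized leave-one-out criterion is
$$\sum_k\Lambda\big(\widehat f_\gamma(r_k(\delta))-n^{-1}K_h(x_k^T(\delta-\gamma))\big)=\ell_e-U_0+O_\prec(\zeta/h).$$
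By Lemma D2(i), $U_0-\mathbb EU_0\prec\sqrt n\zeta^2\le\zeta/h$. So the term containing $B$ cancels. Each $z_k$ changes by $O_\prec(\zeta^2/h)$, and the proof of (B6) applies unchanged. ∎

## Appendix C: Uniform estimates for the estimated densities

Let $r_1,\dots,r_n$ be independent, with densities bounded by $\sup f$ and supported in a common interval of length $\prec1$. Let $P$ be their empirical measure, $g$ their mean density, $\nu=P-g$ and $m=K_h*g$. Put
$$\omega(z)=(1+|z|)^{-3},\qquad \omega_h=h^{-1}\omega(\cdot/h),\qquad \|F\|_h=\sup|F|+h\sup|F'|.$$
When $r_k=r_k(\delta)$, the bounds in Lemmas C1 and C2 hold uniformly over $\delta\in\Theta_0$.

**Lemma C1.** *There is a random variable $\Xi\prec1$ such that, simultaneously for all $C^1$ functions $F$,*
$$\|K_h*(F\nu)\|_h+\Big|\int F\,d\nu\Big|\le\Xi\zeta\|F\|_h,\qquad \sup(\omega_h*P)\le\Xi.\tag{C1}$$
*Every derivative of $\ell$, $\ell_e$, $T_1,T_2,T_3$ and the regularized leave-one-out criterion in the variables $(\delta/h,\gamma/h)$ is uniformly $\prec n$.*

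**Proof.** Lemma D2(i) gives $\nu(I)\prec\sqrt{h/n}=\zeta h$ for each interval $I$ of length at most $2h$. This is uniform over the polynomially many relevant intervals with endpoints in $n^{-1}\mathbb Z$. Sandwiching makes it uniform over all intervals of length at most $h$. The same argument gives uniformity in $\delta$, because changing $\delta$ by $n^{-2}$ moves every residual by at most $1/n$.

On an interval $I$ of length $h$, integration by parts now gives
$$\Big|\int_IF\,d\nu\Big|\le O_\prec(\zeta h)\big(\sup_I|F|+h\sup_I|F'|\big),\qquad P(I)\prec h.$$
Summing over a partition into such intervals, and using the decay of $K$, $K'$, $K''$ and $\omega$, proves (C1). The last assertion follows from the chain rule, $|K^{(j)}|\le C_j\omega$ and $\max_k\|x_k\|\prec1$. ∎

**Lemma C2.** *Define the symmetric function*
$$w_g(t,s)=[\Lambda'(m(t))+\Lambda'(m(s))]K_h(t-s)+\int K_h(t-z)K_h(s-z)\Lambda''(m(z))g(z)\,dz,$$
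*and put $w_g\nu=\int w_g(\cdot,s)\,\nu(ds)$. Then*
$$|w_g(t,s)|+h|\partial_1w_g(t,s)|\le C\omega_h(t-s),\tag{C2}$$
$$\|\phi_g\|_h\le C,\qquad \|w_g\nu\|_h\prec\zeta,\qquad \|\phi_P-\phi_g-w_g\nu\|_h\prec\zeta^2.\tag{C3}$$
*If $P^{k,t}$ is obtained from $P$ by moving $r_k$ to $t$, then uniformly in $k$ and $t$,*
$$n\Phi(P^{k,t})-n\Phi(P)=\phi_P(t)-\phi_P(r_k)+O_\prec(\zeta^2).\tag{C4}$$
*For $g=g_\delta$, uniformly over $\|\delta\|\le n^{-1/2}$, bounded $z$, and $t$ in compact subsets of $\mathcal T\setminus\{t_0,\dots,t_N\}$,*
$$hw_g(t,t-hz)\to W(z)/f(t),\qquad h^2\partial_1w_g(t,t-hz)\to W'(z)/f(t).\tag{C5}$$

**Proof.** The bound (C2) and the first bound in (C3) follow from $g\le C$ and $\|m\|_h\le C$. Put $e=K_h*\nu$, so that $\|e\|_h\prec\zeta$. Then
$$\phi_P-\phi_g=\Lambda(m+e)-\Lambda(m)+K_h*\big(\Lambda'(m)\nu\big)+K_h*\big([\Lambda'(m+e)-\Lambda'(m)](g+\nu)\big).$$
The part linear in $\nu$ is $w_g\nu$. Taylor's formula, the inequality $\|FG\|_h\le\|F\|_h\|G\|_h$ and (C1) give (C3).

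On the segment from $P$ to $P^{k,t}$, the smoothed measure changes by $O(\zeta^2)$. Hence $\phi_\mu-\phi_P\prec\zeta^2$ there, and (3) gives (C4).

In the setting of (C5), we have $g\to f$, $m\to f$ and $hm'\to0$ uniformly near $t$. The limits follow from $\Lambda'(f)=1/f$ and $\Lambda''(f)f=-1/f$. ∎

**Lemma C3.** *(i) For every $\kappa>0$, with high probability $L_e=\ell_e$ on $\|\delta\|,\|\gamma\|\le n^{-\kappa}h$.*

*(ii) For $\rho\ge h$, on an event of high probability, $\sup_{\|\delta\|\le\rho}(\ell-L)(\delta)\prec n\rho$.*

**Proof.** By (C1), $\sup_{\gamma,t}|\widehat f_\gamma(t)-m_\gamma(t)|\le\lambda$ with high probability. In (i), $m_\gamma(r_k(\delta))=f_h(\varepsilon_k)+o(1)$ uniformly. By (1), all arguments of the logarithm then exceed $\lambda$.

In (ii), $m_\delta(r_k(\delta))\ge f_*/3$ unless $\varepsilon_k$ is within $2\rho\max_j\|x_j\|$ of an endpoint of $\mathcal T$. There are $O_\prec(n\rho)$ such indices. Each contributes at most $C\log n$, because $\widehat f_\delta(r_k(\delta))\ge K(0)/(nh)$. ∎

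## Appendix D: Auxiliary lemmas

**Lemma D1.** *For every $\delta$, at least $cn$ indices satisfy $(x_k-\bar x)^T\delta\ge c\|\delta\|$ and $\|x_k\|\le C$. Consequently, at least $cn^2$ pairs satisfy $|(x_j-x_k)^T\delta|\ge c\|\delta\|$, and at least $cn$ indices satisfy $c\|\delta\|\le|x_k^T\delta|\le C\|\delta\|$.*

**Proof.** For a uniformly chosen $k$, the variable $(x_k-\bar x)^T\delta/\|\delta\|$ has mean zero, variance at least $c$ and fourth moment at most $C$. By Hölder's inequality its positive part has mean at least $c$. The Paley–Zygmund and Markov inequalities give the first claim. Applying it to $\pm\delta$ gives the others. ∎

**Lemma D2.**

*(i) A sum of independent centered variables bounded by $b$, with total variance $v$, is $\prec\sqrt v+b$.*

*(ii) Let $F$ be a function of $n$ independent variables, and let $F^{(k)}$ result from resampling the $k$th. If $F-F^{(k)}\prec a$ for all $k$, then $F-\mathbb EF\prec\sqrt n\,a$.*

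*(iii) Suppose $X(z)\prec a(z)$ for each $z$ in a bounded subset of $\mathbb R^d$. If $a\ge n^{-C}$ and both $X$ and $a$ are $n^C$-Lipschitz, the bound holds uniformly.*

*(iv) Let $G$ be a smooth random function on a fixed ball. Suppose $G\prec a$ uniformly, where $a\ge1$, and each derivative of $G$ is uniformly $\prec n$. Then each derivative is uniformly $\prec a$. Uniformity in additional parameters is preserved.*

**Proof.** Part (i) is Rosenthal's inequality. For (ii), the martingale differences $Z_k$ of $F$ are conditional expectations of $F-F^{(k)}$. For $q\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum_kZ_k\|_{L^q}^2\le C_q\sum_k\|Z_k\|_{L^q}^2$. See [19, Chapter 2] for the inequalities of Rosenthal and Burkholder.

For (iii), take a net of polynomial size and use $\mathbb E\max_i|X_i|^q\le\sum_i\mathbb E|X_i|^q$ with $q$ large.

For (iv), the interpolation inequality on a ball [20] states that, for $j<l$,
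$$\|\nabla^jG\|_\infty\le C\big(\|G\|_\infty+\|G\|_\infty^{1-j/l}\|\nabla^lG\|_\infty^{j/l}\big).$$
The right side is $\prec an^{j/l}$, and $l$ is arbitrary. ∎

**Lemma D3** (Hoeffding [21])**.** *Let $(a_k)$ and $(b_k)$ be nonzero arrays of length $n$, each summing to zero, and let $\pi$ be a uniform random permutation. If*
$$n\,\frac{\max_ka_k^2}{\sum_ka_k^2}\,\frac{\max_kb_k^2}{\sum_kb_k^2}\to0,$$
*then $\sum_ka_kb_{\pi(k)}\big/\big[(n-1)^{-1}\sum_ka_k^2\sum_kb_k^2\big]^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*
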